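\documentclass[letterpaper,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\ymax}{y_{\max}}
\newcommand{\ta}{\tilde a}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\D}{\mathcal D}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sd}{sd}

\title{\LARGE\bf Policy Gradient in Cournot Games with Any Number of Players:\\ A Sharp Exploration Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study firms that learn by policy gradient in a Cournot game, each drawing its output from a Gaussian policy rectified at zero. Shi and Zhang considered linear prices and duopolies, and left open the case of many players with a general concave price. We prove that for any number $N$ of players there is a unique Nash equilibrium, which attracts every trajectory, provided the standard deviations of the policies are comparable and at most a constant times $1/\sqrt{\log N}$. When marginal costs are bounded away from zero, the constant does not depend on $N$, so the noise may far exceed a typical firm's expected output. The order $1/\sqrt{\log N}$ is optimal: with a larger constant, a quadratic price already admits three equilibria. Convergence is exponential if and only if no firm is priced out, and we find the asymptotic rate at which a firm leaves the market.
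\end{abstract}

\section{Introduction}
Policy gradient methods are a standard tool of reinforcement learning with continuous actions~\cite{sutton}. An agent explores by adding noise to its action, and moves the mean of its policy in the direction of higher expected reward. When several self-interested agents do this at once, each one's exploration changes the problem faced by the others. Convergence guarantees in general-sum games are therefore often only local~\cite{giannou}.

In this paper, we consider Cournot competition, where firms choose quantities and the total quantity sets the price. Shi and Zhang~\cite{shi} introduced the \emph{stochastic Cournot game} that arises when firms use noisy policies rectified at zero. Their main theorem asserts global exponential convergence of policy gradient if the price is linear or there are two players. They also observed convergence in a three-player simulation with a quadratic price, and posed the extension to many players and general prices as an open problem.

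Two lines of work come close to this question. The first treats monotone or variationally stable games~\cite{rosen,mz,bravo,ba}. Cournot games need not be monotone~\cite{shi2}, and after rectification a firm's payoff is not even concave in its own parameter. The second line uses the fact that a firm sees its rivals only through one number. This yields potentials for best responses~\cite{dubey,jensen,kukushkin}. Recently, Ghosh~\cite{ghosh} proved convergence of continuous best-response dynamics, for any number of players and arbitrary speeds, in a broad class of such aggregative games. The stochastic Cournot game has no scalar aggregate of this kind, because a firm's payoff depends on the whole distribution of its rivals' output. General results on near-potential games~\cite{candogan} give convergence to sets of approximate equilibria.

Our \emph{main contribution} is to determine, up to a constant factor, how much Gaussian exploration a Cournot market can bear. Below the level $1/\sqrt{\log N}$, policy gradient converges globally to a unique equilibrium for general concave prices and convex costs. Above it, this conclusion can fail. The range covered goes far beyond small perturbations of the deterministic game. At the threshold, each of $N$ identical firms has expected equilibrium output of order $1/N$, and produces nothing with probability tending to one. We also characterize when convergence is exponential, which corrects the statement in~\cite{shi} in the linear and two-player cases.

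Section~\ref{sec:model} gives the model. Section~\ref{sec:main} states the results and outlines the argument, and Section~\ref{sec:proof} proves convergence. Section~\ref{sec:examples} works out two examples, one of which proves that the threshold is sharp. Section~\ref{sec:conclusion} concludes.

\section{Problem Setup and Preliminaries}\label{sec:model}
\subsection{Cournot Game}
\begin{definition}[Cournot Game]
Each of $N\ge2$ players selects a quantity $x_i\ge0$ and earns $x_i\,p(\sum_jx_j)-C_i(x_i)$, where $p$ is the price function and $C_i$ is the cost function of player $i$.
\end{definition}

\begin{assumption}
The price and costs satisfy the following conditions.
\begin{enumerate}
\item[(A1)] On $[0,\ymax]$, the function $p$ is twice differentiable, concave and strictly decreasing, with $p(0)>0$. It vanishes on $[\ymax,\infty)$.
\item[(A2)] Each $C_i$ is twice differentiable, convex and strictly increasing, with $C_i'(0)<p(0)$.
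\item[(A3)] The function $p''$ is locally Lipschitz on $(0,\ymax)$. There are constants $0\le\underline c\le\bar c<p(0)$ and $L\ge0$ with $\underline c\le C_i'(x)\le\bar c\,e^{Lx}$ for all $i$ and $x\ge0$.
\end{enumerate}
\end{assumption}
Conditions (A1) and (A2) are those of~\cite{shi}. For a single game, the cost condition in (A3) adds only that marginal costs grow at most exponentially. Naming its constants lets us compare games with different $N$.

\subsection{Policy-based Reinforcement Learning}
Player $i$ holds a parameter $\theta_i\in\mathbb R$ and plays $a_i=(\theta_i+X_i)^+$, where the $X_i\sim\mathcal N(0,\sigma_i^2)$ are independent. With $S=\sum_ja_j$, its expected profit is $J_i=E[a_ip(S)-C_i(a_i)]$. As in the analysis of~\cite{shi}, the players follow exact gradients in continuous time:
\begin{equation}\label{eq:pg}
\dot\theta_i=\eta_ig_i,\qquad g_i=\partial J_i/\partial\theta_i .
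\end{equation}
\begin{assumption}
The policies and learning rates satisfy the following condition.
\begin{enumerate}
\item[(A4)] For some $\kappa\in(0,1]$ and $\sigma>0$, we have $\sigma_i\in[\kappa\sigma,\sigma]$ and $\eta_i\in[\kappa,1]$ for all $i$.
\end{enumerate}
\end{assumption}
After rescaling time and adjusting $\kappa$, this includes natural policy gradient~\cite{kakade}, for which $\eta_i$ is proportional to $\sigma_i^2$.

\section{Stochastic Cournot Game}\label{sec:main}
We describe a policy by its expected output $m_i=Ea_i$, which is a smooth increasing bijection from $\theta_i\in\mathbb R$ to $(0,\infty)$. We add the limiting policy $m_i=0$, that is, $\theta_i=-\infty$ and $a_i=0$. A \emph{Nash equilibrium} is a point $m^*\in[0,\infty)^N$ at which each $m_i^*$ maximizes $J_i(\cdot,m_{-i}^*)$ over $[0,\infty)$. Player $i$ is \emph{active} if $m_i^*>0$.

\begin{theorem}\label{thm:main}
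Assume (A1)--(A4) with $\underline c>0$. There is $\tau_0>0$, depending only on $p,\underline c,\bar c,L,\kappa$, such that the following hold for every $N\ge2$ and every
\[
\sigma\le\frac{\tau_0}{\sqrt{\log N}} .
\]
\begin{enumerate}
\item The stochastic Cournot game has exactly one Nash equilibrium $m^*$, and $m(t)\to m^*$ under~\eqref{eq:pg} from every $\theta(0)\in\mathbb R^N$.
\item Let $p^*$ be the expected price at $m^*$. Player $i$ is active if and only if $C_i'(0)<p^*$. If all players are active, then $\theta(t)$ converges exponentially fast. This is always the case when the $C_i'(0)$ are equal.
\item If player $i$ is not active, then convergence is not exponential. More precisely,
\[
\lim_{t\to\infty}\frac1{m_i(t)\,t\log t}=\frac{2\eta_i\,(C_i'(0)-p^*)}{\sigma_i^2}.
\]
\end{enumerate}
If $\underline c=0$, the same conclusions hold with $\tau_0$ depending also on $N$ and the cost functions.
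\end{theorem}

The dependence on $N$ cannot be improved.

\begin{theorem}\label{thm:sharp}
Let $p(y)=(1-y^2)^+$, $\eta_i=1$ and $\sigma_i=7/\sqrt{\log N}$. For every sufficiently large $N$, there are linear costs with slopes in $[1/2,7/8]$ for which the stochastic Cournot game has at least three Nash equilibria, each of them the limit of a trajectory of~\eqref{eq:pg}.
\end{theorem}

To outline the proof, we rewrite the dynamics. Let $\ta_i$ have the law of $a_i$ given $a_i>0$, independently of all other variables, with $\ta_i=0$ if $m_i=0$. Put
\[
P_i=\Pr(a_i>0),\quad r_i=E\ta_i,\quad \Gamma_i=EC_i'(\ta_i),\quad Y_i=S-a_i,\quad M=\sum_jm_j ,
\]
so that $m_i=P_ir_i$. Since $dm_i/d\theta_i=P_i$, we have $g_i=P_ih_i$ and
\begin{equation}\label{eq:h}
\dot m_i=\eta_iP_i^2h_i,\qquad h_i=\frac{\partial J_i}{\partial m_i}=E\big[p(\ta_i+Y_i)+\ta_i\,p'(\ta_i+Y_i)\big]-\Gamma_i .
\end{equation}
At $m_i=0$, this reads $h_i=Ep(S)-C_i'(0)$.

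Theorem~\ref{thm:main} rests on three lemmas. In them, how small a quantity must be depends on the same data as $\tau_0$. The first lemma keeps the expected total output away from zero and from the kink of the price.

\begin{lemma}\label{lem:bound}
There are $0<\ell<u<\ymax$ such that, for small $\sigma$, every trajectory exists for all $t\ge0$, enters $\Omega=\{m\ge0:\ell\le M\le u\}$ in finite time, and stays there.
\end{lemma}

The second shows that first-order conditions identify global best responses.

\begin{lemma}\label{lem:ne}
For small $\sigma$, Nash equilibria exist, satisfy $\ell<M<u$, and are exactly the points $m\ge0$ with
\begin{equation}\label{eq:kkt}
h_i(m)\le0\quad\text{and}\quad m_ih_i(m)=0\qquad\text{for all }i.
\end{equation}
\end{lemma}

The third is where $\sqrt{\log N}$ enters. Let $\Omega_+$ be the set of points of $\Omega$ with positive coordinates.

\begin{lemma}\label{lem:lyap}
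If $\sigma\sqrt{\log N}$ is small, the equilibrium $m^*$ is unique. There are a function $W\ge0$ on $\Omega_+$ and a constant $c>0$ with $\dot W\le-c\|m-m^*\|_2^2$ along trajectories. If all players are active, then near $m^*$ the function $W$ lies between two positive multiples of $\|m-m^*\|_2^2$.
\end{lemma}

The main step is to compare $h_i$ with the marginal profit of a deterministic firm that produces $2r_i-m_i$ and faces a certainty-equivalent total output. The function $W$ then combines two known devices. One is a Bregman divergence, as used for mirror dynamics~\cite{mz}. The other is a version of the potential for aggregative games due to Huang, to Dubey, Haimanko and Zapechelnyuk, and to Jensen (see~\cite{dubey,jensen,kukushkin}). We write it through the relation between a firm's optimal output and total output, as in~\cite{szidarovszky}. Our estimate for the derivative of each device has an error term, which is absorbed by the decrease of the other.

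Two remarks relate these results to~\cite{shi}. First, Theorem~1 of that paper asserts exponential convergence without requiring the players to be active. Section~\ref{sec:exit} shows that this fails for a linear duopoly, so we use none of its lemmas. Second, that theorem is stated for unimodal noise of any size. Ours concerns Gaussian noise below the threshold, and we make no claim for other distributions.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
Throughout, $\sigma\le1$. The positive constants $c$ and $K$ may change from line to line. They, and the constants implicit in $O(\cdot)$ and $\asymp$, depend only on the data allowed for $\tau_0$. Constants $K_k$ may also depend on $k$. For random variables, $\|\cdot\|_k$ is the $L^k$ norm. We write
\[
\partial_j=\frac{\partial}{\partial m_j},\quad r_j'=\frac{dr_j}{dm_j},\quad \epsilon_j=r_j-m_j=(1-P_j)r_j,\quad z_j=\frac{\theta_j}{\sigma_j},\quad \br z=1+\max(-z,0).
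\]

We use three rules for functions $f$ of at most exponential growth:
\begin{equation}\label{eq:rules}
\partial_jEf(a_j)=Ef'(\ta_j),\qquad
\partial_jEf(\ta_j)=r_j'\frac{\Cov(\ta_j,f(\ta_j))}{\Var\ta_j},\qquad
|Ef(\ta_j)-Ef(a_j)|\le\epsilon_j\operatorname{Lip}(f).
\end{equation}
The first holds for locally Lipschitz $f$ whose derivative grows at most exponentially, by differentiating in $\theta_j$ and dividing by $P_j$. The second holds because the $\theta_j$-derivative of $Ef(\ta_j)$ is $\sigma_j^{-2}\Cov(\ta_j,f(\ta_j))$. The third follows from $Ef(a_j)=P_jEf(\ta_j)+(1-P_j)f(0)$. By the second rule, $\Gamma_j$ is nondecreasing in $m_j$.

\begin{proposition}\label{prop:gauss}
The following estimates hold, with the player index omitted in (a) and (b).
\begin{enumerate}
\item[(a)] We have $\sd(\ta)\asymp\sigma/\br z$, $r\ge c\sigma/\br z$ and $\epsilon\le K\sigma/\br z$. Also $\Pr(|\ta-r|>t\sigma/\br z)\le Ke^{-t}$ for $t\ge0$. In particular, $\|\ta\|_k\le K_kr$.
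\item[(b)] We have $r'\asymp1/(P\br z^2)$, $r'\ge\frac12+c$ and $|r'-1|\,m\le K\sigma r'$.
\item[(c)] Suppose $M\le\ymax$, and obtain $S'$ from $S$ by replacing at most two summands $a_j$ with $\ta_j$ or $r_j$. Then $\|S'-M\|_k\le K_k\sqrt\sigma$ for every $k\ge2$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Put $\psi=\varphi+z\Phi$, $\varrho=\psi/\Phi$ and $\nu=\varrho'=1-\varphi\psi/\Phi^2$. For player $i$,
\[
P=\Phi,\quad m=\sigma_i\psi,\quad r=\sigma_i\varrho,\quad \Var\ta=\sigma_i^2\nu,\quad r'=\nu/\Phi .
\]

(a) For $z\le0$, the density of $\ta/\sigma_i$ at $t>0$ is $(\varphi(z)/\Phi(z))e^{-|z|t-t^2/2}\le K\br z e^{-\br zt}$. Thus $\br z\ta/\sigma_i$ is positive with density at most $Ke^{-t}$, so its mean and variance are bounded above and away from zero. For $z\ge0$, the variable $(\ta-\theta)/\sigma_i$ has density at most $2\varphi$. Moreover $\varrho\ge\varrho(0)$ and $(1-\Phi)\varrho$ is bounded there. These facts give (a).

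(b) The first claim follows from (a). Since $r'\to\infty$ as $z\to-\infty$ and $r'\to1$ as $z\to\infty$, the second reduces to $2\nu>\Phi$. We have $(\Phi+z\psi)'=2\varrho\Phi$ and $\psi'=\Phi$, and $\varrho$ is increasing. Hence $\Phi+z\psi\le2\varrho\psi$, that is, $1+z\varrho\le2\varrho^2$ (an inequality of Sampford~\cite{sampford}). Therefore
\[
\frac1\varrho\le\frac{\sqrt{z^2+8}-z}2\le\sqrt2\,e^{|z|/\sqrt8},\qquad \frac\varphi\varrho\le\frac{e^{1/16}}{\sqrt\pi}<\frac23 .
\]
The function $F=2\Phi+2z\psi-3\Phi^2$ vanishes at $-\infty$ and has $F'=2\Phi(2\varrho-3\varphi)>0$, so $F>0$. The function $\Phi^2(2\nu-\Phi)$ vanishes at $-\infty$ and has derivative $\varphi F$, so it is positive too.

For the third claim, if $z\le0$ then $m\le\sigma$ and $|r'-1|\le r'$. If $z\ge0$, then $|\nu/\Phi-1|\psi$ is bounded, by the Gaussian decay of $\varphi$ and $1-\Phi$.

(c) If $z_j\le0$, then $r_j\le2\epsilon_j\le K\sigma$ and $E|a_j-m_j|^k\le K_kP_jr_j^k$. If $z_j\ge0$, then $E|a_j-m_j|^k\le K_k\sigma^k$ and $m_j\ge c\sigma$. In both cases
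\[
E|a_j-m_j|^k\le K_k\sigma^{k-1}\min(m_j,\sigma).
\]
Rosenthal's inequality~\cite{rosenthal} states that $E|\sum U_j|^k\le K_k\{(\sum EU_j^2)^{k/2}+\sum E|U_j|^k\}$ for independent centered $U_j$ and $k\ge2$. It gives $\|S-M\|_k\le K_k\sqrt\sigma$. Each replacement changes $S$ by at most $K_k\sigma$ in $L^k$.
\end{proof}

The law of $a_j$ is continuous in total variation for $m_j\ge0$, and that of $\ta_j$ is so for $m_j>0$. As $m_j\to0$, we have $\ta_j\to0$ with the tail bound in (a). It follows that $J_i$ and $h_i$ are continuous on $[0,\infty)^N$. They are smooth where all coordinates are positive, because $J_i$ is a Gaussian convolution in $\theta$.

\subsection{Proof of Lemma~\ref{lem:bound}}
We find $0<\ell<u_0\le u<\ymax$ such that, for small $\sigma$:
\begin{enumerate}
\item[(S1)] if $M\le\ell$, then $h_i\ge c$ for all $i$;
\item[(S2)] on $\{M\ge u_0\}$, the sum $\sum_i\eta_iP_i^2h_i$ is negative and bounded away from zero;
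\item[(S3)] if $M\ge u$ and $m_i\ge u-u_0$, then $h_i<0$.
\end{enumerate}
Choose $\ell<\ymax/2$ with $p(\ell)-\ell\operatorname{Lip}(p)>\bar ce^{L\ell}$. For $M\le\ell$, Proposition~\ref{prop:gauss} gives $h_i\ge p(\ell)-\ell\operatorname{Lip}(p)-\bar ce^{L\ell}-K\sqrt\sigma$, which proves (S1).

Since $p$ is nonincreasing and $\ta_i$ stochastically dominates $a_i$,
\begin{equation}\label{eq:upper}
h_i\le Ep(S)-\Gamma_i .
\end{equation}
The inequality is strict if $m_i>0$, because then $E[\ta_ip'(\ta_i+Y_i)]<0$. Also, $Ep(S)$ is nonincreasing in every $m_j$. By Proposition~\ref{prop:gauss}(c), we thus have $Ep(S)\le p(y)+K\sqrt\sigma$ whenever $M\ge y$ and $0\le y\le\ymax$.

If $\underline c>0$, choose $u_0=u$ with $p(u)<\underline c$. For $M\ge u$, every $h_i$ is at most $-c$, and some $m_i$ is at least $u/N$. This proves (S2) and (S3).

If $\underline c=0$, put $\Gamma_*(\delta)=\frac12\min_iC_i'(\delta/2)$, which is positive for $\delta>0$ by (A2). For fixed $\delta$ and small $\sigma$, the condition $m_i\ge\delta$ implies $P_i\ge\frac12$ and $\Gamma_i\ge\Gamma_*(\delta)$. Choose $u_0\in(\ymax/2,\ymax)$ with $Np(u_0)<\frac\kappa4\Gamma_*(\ymax/(2N))$. Summing~\eqref{eq:upper} with weights $\eta_iP_i^2$, and keeping the cost term of the largest player, gives (S2). Finally, put $\delta=(\ymax-u_0)/2$ and choose $u\in(u_0+\delta,\ymax)$ with $p(u)<\Gamma_*(\delta)$. This gives (S3).

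By (S2), $M(t)\le\max(M(0),u)$. The gradients are bounded on this set, so solutions exist for all $t\ge0$. While $M\ge u$, it decreases at a rate bounded away from zero. While $M\le\ell$, all $m_i$ and $P_i$ increase, so $M$ increases at a rate bounded away from zero. Hence $\Omega$ is reached in finite time and is never left.

\subsection{Proof of Lemma~\ref{lem:ne}}
We first compare the game with a deterministic one. Let $I=[\ell/2,(u+\ymax)/2]$. Extend $p''|_I$ to $\mathbb R$ by bringing it linearly to zero over a short interval on each side, and let $q$ be the second antiderivative that equals $p$ on $I$. Since $p'(\ell/2)<0$, short enough intervals give
\[
-K\le q'\le-c,\qquad -K\le q''\le0,\qquad \operatorname{Lip}(q'')\le K\qquad\text{on }\mathbb R .
\]
Define the certainty-equivalent total $s=s(m)$, the effective outputs $x_i$ and the remainders $R_i$ by
\begin{equation}\label{eq:surrogate}
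q(s)=Eq(S),\qquad x_i=2r_i-m_i,\qquad h_i=q(s)+x_iq'(s)-\Gamma_i+R_i .
\end{equation}

\begin{proposition}\label{prop:jac}
At each point of $\Omega_+$, there are numbers $\gamma=1+O(\sigma)$ and $\alpha_i=O(\sqrt\sigma\,r_i)$, independent of $j$, such that
\[
\partial_js=\gamma+O(\epsilon_j),\qquad
\partial_jR_i=\alpha_i+O(r_i\epsilon_j+\sigma^5)\quad(j\ne i),\qquad
\partial_iR_i=O(\sqrt\sigma\,r_i').
\]
Moreover, $\partial_ih_i<0$ on $\Omega_+$ for small $\sigma$.
\end{proposition}
\begin{proof}
\emph{The aggregate.} Taylor's formula and $\Var S\le K\sigma$ give $s=M+O(\sigma)$ and $Eq'(S)=q'(M)+O(\sigma)$. By~\eqref{eq:rules},
\[
q'(s)\,\partial_js=Eq'(\ta_j+Y_j)=Eq'(S)+O(\epsilon_j).
\]
We take $\gamma=Eq'(S)/q'(s)$.

\emph{The kink.} Write $h_i^f=E[f(\ta_i+Y_i)+\ta_if'(\ta_i+Y_i)]$, so that $h_i=h_i^q+h_i^\rho-\Gamma_i$ with $\rho=p-q$. We claim that
\begin{equation}\label{eq:kink}
|\partial_jh_i^\rho|\le K\sigma^5\quad(j\ne i),\qquad |\partial_ih_i^\rho|\le K\sigma^5r_i' .
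\end{equation}
We use only that $\rho$ is locally Lipschitz on $[0,\infty)$, satisfies $|\rho'(y)|\le K(1+y)$, and vanishes within distance $c$ of $M$. By Proposition~\ref{prop:gauss}(c), each variable $S'$ leaves that neighborhood with probability at most $K_k\sigma^k$, for every $k$.

Integration by parts against the density of $\ta_i$ gives
\[
h_i^\rho=E[w_i\,\rho(\ta_i+Y_i)],\qquad w_i=\ta_i(\ta_i-\theta_i)/\sigma_i^2 .
\]
There is no boundary term, because $x\rho(x+Y_i)$ vanishes at $x=0$. If $z_i\le0$, then $\|\ta_i/\sigma_i\|_4\le K/\br{z_i}$, so $\|w_i\|_2\le K$. If $z_i\ge0$, then $\|\ta_i\|_4\le K$ and $\|\ta_i-\theta_i\|_4\le K\sigma$, so $\|w_i\|_2\le K/\sigma$. With $Y_{ij}=S-a_i-a_j$, we have $\partial_jh_i^\rho=E[w_i\rho'(\ta_i+\ta_j+Y_{ij})]$. H\"older's inequality gives the first bound in~\eqref{eq:kink}.

Next, $\partial_ih_i^\rho=r_i'\Cov(\ta_i,\Xi)/\Var\ta_i$, where
\[
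\Xi=\rho(\ta_i+Y_i)-\rho(r_i+Y_i)+\ta_i\rho'(\ta_i+Y_i).
\]
The subtracted term is independent of $\ta_i$, so it does not affect the covariance. We have $|\Xi|\le K(\ta_i+r_i)(1+\ta_i+r_i+Y_i)$, and $\Xi=0$ when both $\ta_i+Y_i$ and $r_i+Y_i$ are within $c$ of $M$. Thus $\|\Xi\|_2\le Kr_i\sigma^6$. Also $r_i\le K\sd(\ta_i)/\sigma$, since $r_i\le2\epsilon_i$ for $z_i\le0$ and $r_i\le2u$ for $z_i\ge0$. The second bound in~\eqref{eq:kink} follows.

\emph{Cross derivatives.} Let $U$ be an independent uniform variable on $[0,1]$. Conditioning on whether $a_i>0$ shows that $h_i^q-q(s)=E\Psi_i(Y_i)$, where
\[
\Psi_i(y)=E\big[\ta_i\{q'(y+\ta_i)+(1-P_i)\,q'(y+U\ta_i)\}\big].
\]
The function $\Psi_i'$ has Lipschitz constant $O(r_i)$. By~\eqref{eq:rules} and~\eqref{eq:kink}, the formula for $\partial_jR_i$ holds with $\alpha_i=E\Psi_i'(Y_i)-\gamma x_iq''(s)$. Since $x_i=(2-P_i)r_i$,
\[
|E\Psi_i'(Y_i)-x_iq''(s)|\le K\|\ta_i\|_2\big(\|\ta_i+Y_i-s\|_2+(1-P_i)\|\ta_i\|_2\big)\le Kr_i(\sqrt\sigma+\epsilon_i).
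\]
Hence $\alpha_i=O(\sqrt\sigma\,r_i)$.

\emph{Own derivatives.} The function $F(x)=E[q(x+Y_i)+xq'(x+Y_i)]$ satisfies
\[
F'(x)=2q'(s)+m_iq''(s)+O(\sqrt\sigma+|x-r_i|).
\]
Integrate this from $r_i$ to $\ta_i$. The second rule in~\eqref{eq:rules} and the bound $E|\ta_i-r_i|^3\le K\sigma\Var\ta_i$ give
\[
\partial_ih_i^q=r_i'\big(2q'(s)+m_iq''(s)+O(\sqrt\sigma)\big).
\]
Together with~\eqref{eq:kink} and the monotonicity of $\Gamma_i$, this shows $\partial_ih_i<0$. On the other hand, $\partial_is=1+O(\sigma)$ and $x_i=m_i+2\epsilon_i$, so
\[
\partial_i\big(q(s)+x_iq'(s)\big)=2r_i'q'(s)+m_iq''(s)+O(\sigma).
\]
Therefore $\partial_iR_i=(r_i'-1)m_iq''(s)+O(\sqrt\sigma\,r_i')$, and Proposition~\ref{prop:gauss}(b) completes the proof.
\end{proof}

We now prove the lemma. Every equilibrium satisfies the first-order conditions~\eqref{eq:kkt}. Conversely, let $m^*$ satisfy~\eqref{eq:kkt}. By (S1) and (S2), $\ell<M^*<u_0$. Vary $m_i$ alone. Then $h_i$ is positive while $M\le\ell$, by (S1). It is nonincreasing while $\ell\le M\le u$, by Proposition~\ref{prop:jac} and continuity. It is negative while $M\ge u$, by (S3). Hence $m_i^*$ is a global best response.

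For existence, apply Brouwer's theorem to the map that projects $m+h(m)$ onto the simplex $\{m\ge0:M\le u_0\}$. At a fixed point there is a multiplier $\lambda\ge0$ with $h_i\le\lambda$ for all $i$, with equality if $m_i>0$, and with $\lambda=0$ if $M<u_0$. Property (S2) excludes $M=u_0$, so~\eqref{eq:kkt} holds.

\subsection{Proof of Lemma~\ref{lem:lyap}}
Put $\Lambda=1+2\sqrt{\log N}$ and $\tau=\sigma\Lambda$. Then $\sigma\le\tau\le4\sigma\sqrt{\log N}$, and we may assume $\tau\le1$. Fix an equilibrium $m^*$ and a point $m\in\Omega_+$. A star denotes evaluation at $m^*$, and $\Delta$ denotes the value at $m$ minus the value at $m^*$. Set
\[
v=m-m^*,\qquad V=\sum_jv_j,\qquad \xi=s-s^* .
\]
Let $\hat z_j,\hat P_j,\hat r_j$ be the values at $\hat m_j=\max(m_j,m_j^*)$, and define
\[
\mu_j=\hat P_j\br{\hat z_j}^2+\frac\sigma N,\qquad
\D=\xi^2+\sum_j\frac{v_j^2}{\mu_j},\qquad
Z=\sum_j\frac{\sigma|v_j|}{\br{\hat z_j}} .
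\]
The quantity $\D$ measures the restoring force. The quantity $Z$ bounds the part of the interaction that does not pass through total output.

\emph{Step 1: $Z$ is small compared with $\sqrt\D$.} For $k\in\{0,2\}$,
\begin{equation}\label{eq:count}
\sum_j\hat P_j\br{\hat z_j}^k\le K\Lambda^{k+1}/\sigma .
\end{equation}
Indeed, if $\br{\hat z_j}\le\Lambda$, then $\hat P_j=\hat m_j/\hat r_j\le K\hat m_j\Lambda/\sigma$, and $\sum\hat m_j\le2u$. Each remaining term is at most $Ke^{-\hat z_j^2/4}\le K/N$.

Consequently $\sum\mu_j\le K\sigma^{-4}$ and $\sum\sigma^2\mu_j/\br{\hat z_j}^2\le K\tau$. Also $\mu_j\le K$ and $\hat r_j\le\hat m_j+K\sigma/\br{\hat z_j}$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:norms}
Z\le K\sqrt{\tau\D},\qquad \|v\|_1\le K\sigma^{-2}\sqrt\D,\qquad \|v\|_2+\sum_j\hat r_j|v_j|\le K\sqrt\D .
\end{equation}

On the segment from $m^*$ to $m$, we have $\epsilon_j\le K\sigma/\br{\hat z_j}$ and $r_j\le\hat r_j$. The segment lies in $\Omega_+$, except possibly for its endpoint $m^*$, so we may integrate Proposition~\ref{prop:jac} along it. This first gives $|\xi-V|\le K\sigma|V|+KZ$. For small $\sigma$, it follows that
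\begin{equation}\label{eq:V}
|V|\le K\sqrt\D,\qquad |\xi-V|\le K\sqrt{\tau\D}.
\end{equation}
The derivative of $R_i$ along the segment is
\[
\alpha_i(V-v_i)+O\big(\hat r_iZ+\sigma^5\|v\|_1+\sqrt\sigma\,r_i'|v_i|\big).
\]
Since $|v_i|\le2|\Delta r_i|$, the error $e_i=\Delta R_i$ satisfies
\begin{equation}\label{eq:e}
|e_i|\le K(\sqrt\tau\,\hat r_i+\sigma^3)\sqrt\D+K\sqrt\sigma\,|\Delta r_i| .
\end{equation}

\emph{Step 2: the divergence.} Choose $Q>1$, depending on $\sigma$ and $N$, so that $\Phi(z)\br z^3\le\sigma/N$ whenever $\br z\ge Q$. Put $\chi_i=1$ for active players and $\chi_i=\min(1,Q/\br{z_i})$ for the others. Viewing $\chi_i$ and $P_i$ as functions of expected output, define
\[
H=\sum_i\frac1{\eta_i}\int_{m_i^*}^{m_i}\frac{\chi_i(y)\,(y-m_i^*)}{P_i(y)^2}\,dy\ \ge0,\qquad\text{so that}\quad \dot H=\sum_i\chi_iv_ih_i .
\]
For an inactive player the integral equals $\sigma_i^2\int_{-\infty}^{z_i}\chi_i\varrho\,dz$. It converges because $\chi_i\varrho$ decays like $z^{-2}$, which is the purpose of the weight.

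The weights satisfy
\begin{equation}\label{eq:chi}
\chi_iv_i\Delta r_i\ge c\,v_i^2/\mu_i,\qquad \sum_i(1-\chi_i)|v_i|\le\sqrt{2\sigma\D}.
\end{equation}
To see this, note that $\Phi(z)\br z^2$ is increasing near $-\infty$, and is bounded above and away from zero elsewhere. Proposition~\ref{prop:gauss}(b) therefore gives $v_i\Delta r_i\ge cv_i^2/(\hat P_i\br{\hat z_i}^2)$. This proves the first bound when $\chi_i=1$. If $\chi_i<1$, then $\hat z_i=z_i$ and $P_i\br{z_i}^2/\chi_i\le\sigma/N\le\mu_i\le2\sigma/N$. This gives the first bound in the remaining case, and the second by Cauchy--Schwarz.

Subtracting~\eqref{eq:surrogate} at the two points gives
\[
h_i=h_i^*-A_i-(\beta_0+\beta_1x_i)\,\xi+e_i,\qquad A_i=|q'(s^*)|\,\Delta x_i+\Delta\Gamma_i .
\]
Here $\beta_0\in[c,K]$ and $\beta_1\in[0,K]$ are the averages of $-q'$ and $-q''$ between $s^*$ and $s$. By~\eqref{eq:kkt}, $v_ih_i^*\le0$. Since $r_i'\ge\frac12+c$, we also have $v_iA_i\ge c\,v_i\Delta r_i$.

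The coefficient of $\xi$ differs between players. We even it out with the factors $\lambda_i=\beta_0/(\beta_0+\beta_1m_i)\in[c,1]$, which satisfy
\[
\lambda_i(\beta_0+\beta_1x_i)=\beta_0+O(\epsilon_i),\qquad 1-\lambda_i\le Km_i\le KP_i .
\]
For small $\sigma$, the last term of~\eqref{eq:e} is absorbed by $A_i$. Using~\eqref{eq:norms} for the other terms, we obtain
\[
\sum_i\lambda_i\chi_iv_ih_i\le-c\sum_i\chi_iv_i\Delta r_i-\beta_0\,\xi\sum_i\chi_iv_i+K|\xi|Z+K\sqrt\tau\,\D .
\]
By~\eqref{eq:V} and~\eqref{eq:chi}, $\sum\chi_iv_i=\xi+O(\sqrt{\tau\D})$. The right side is thus at most $-c\D+K\sqrt\tau\,\D$. The rest of $\dot H$ satisfies
\[
\sum_i(1-\lambda_i)\chi_iv_ih_i\le K\sum_i|v_i||g_i|\le K\sqrt\D\,\|g\|_2 .
\]
For small $\tau$, Young's inequality now yields
\begin{equation}\label{eq:H}
\dot H=\sum_i\chi_iv_ih_i\le-c\D+K\|g\|_2^2 .
\end{equation}

\emph{Step 3: the potential.} For $y\in[0,u]$ and $\zeta\in\mathbb R$, let
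\[
G_i(y,\zeta)=q(\zeta)+x_i(y)q'(\zeta)-\Gamma_i(y)+R_i^* .
\]
This function is decreasing in $y$, and $\partial G_i/\partial\zeta\in[-K,-c]$. It therefore has a unique zero $\zeta=T_i(y)$. The function $T_i$ is continuous and decreasing, and it is continuously differentiable for $y>0$. Since $G_i(m_i^*,s^*)=h_i^*$, we have $T_i(m_i^*)\le s^*$, with equality for active players. Hence
\[
\Pi=\frac{\xi^2}2+\sum_i\int_{m_i^*}^{m_i}\big(s^*-T_i(y)\big)\,dy\ \ge0 .
\]
Because $G_i(m_i,s)=h_i-e_i$, the mean value theorem gives $T_i(m_i)-s=\omega_i(h_i-e_i)$ with $\omega_i\in[c,K]$. As $\partial_is=1+O(\sigma)$,
\[
\partial_i\Pi=-\omega_i(h_i-e_i)+O(\sigma|\xi|).
\]
Multiplying by $\dot m_i=\eta_iP_ig_i$, summing and applying Young's inequality gives
\[
\dot\Pi\le-c\|g\|_2^2+K\sum_iP_i^2e_i^2+K\sigma^2\xi^2\sum_iP_i^2 .
\]
By~\eqref{eq:count}, $\sigma^2\sum P_i^2\le K\tau$. Both $P_i$ and $r_i$ increase with $m_i=P_ir_i$, so $P_i\hat r_i\le\hat m_i$ and $P_i|\Delta r_i|\le|v_i|$. Then~\eqref{eq:e} gives $\sum P_i^2e_i^2\le K\tau\D$, and therefore
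\begin{equation}\label{eq:Pi}
\dot\Pi\le-c\|g\|_2^2+K\tau\D .
\end{equation}

\emph{Step 4: combining the estimates.} Let $W=H+K_0\Pi$, with $K_0$ large enough that~\eqref{eq:Pi} cancels the term $K\|g\|_2^2$ in~\eqref{eq:H}. This choice does not depend on $\tau$. For small $\tau$, we get $\dot W\le-c\D$, and hence $\dot W\le-c\|v\|_2^2$ by~\eqref{eq:norms}.

If all players are active, then $W\ge H\ge\frac12\|v\|_2^2$. In that case $\xi$ and all the integrands in $H$ and $\Pi$ vanish at $m^*$ and are Lipschitz near it. So $W$ is at most a multiple of $\|v\|_2^2$ there.

Finally,~\eqref{eq:H} gives $\sum\chi_iv_ih_i\le-c\|v\|_2^2+K\|g\|_2^2$, which extends to all of $\Omega$ by continuity. If $m$ is also an equilibrium, then~\eqref{eq:kkt} gives $g=0$ and $v_ih_i\ge0$ for every $i$. Hence $v=0$, and the equilibrium is unique.

\subsection{Completing the Proof}
By Lemmas~\ref{lem:bound} and~\ref{lem:lyap}, $\int_0^\infty\|m(t)-m^*\|_2^2\,dt$ is finite. Since $\dot m$ is bounded on $\Omega$, it follows that $m(t)\to m^*$. This proves part 1.

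If player $i$ is inactive, then $p^*-C_i'(0)=h_i^*\le0$. If it is active, the strict form of~\eqref{eq:upper} gives $0=h_i^*<p^*-C_i'(0)$. Some player is active because $M^*>\ell$, so all are active when the $C_i'(0)$ are equal. When all are active, Lemma~\ref{lem:lyap} gives $\dot W\le-\delta W$ near $m^*$ for some $\delta>0$. Thus $m(t)$ converges exponentially, and so does $\theta(t)$, which is a smooth function of $m(t)$. This proves part 2.

As $z_i\to-\infty$, the density in the proof of Proposition~\ref{prop:gauss}(a) shows that $|z_i|\ta_i/\sigma_i$ tends to a unit exponential variable, with all moments. Hence
\begin{equation}\label{eq:tail}
r_i\sim\sigma_i/|z_i|,\qquad \nu(z_i)\sim z_i^{-2},\qquad \log(\sigma_i/m_i)\sim z_i^2/2 .
\end{equation}
For an inactive player, $y=1/m_i$ tends to infinity and $\dot y=-\eta_ih_i/r_i^2$. By~\eqref{eq:tail}, $\dot y/\log y\to b$, where $b=-2\eta_ih_i^*/\sigma_i^2\ge0$. Integration gives $y/\log y=(b+o(1))t$, so $y=(b+o(1))\,t\log t$. This proves part 3. \hfill$\square$

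\section{Cournot Game Examples}\label{sec:examples}
\subsection{A Duopoly in Which One Firm Exits}\label{sec:exit}
Take $p(y)=(1-y)^+$, $C_1(x)=0.1x$, $C_2(x)=0.9x$, and a small common standard deviation $\sigma$. At the equilibrium, Proposition~\ref{prop:gauss} gives $0\ge h_1^*\ge0.9-2M^*-K\sqrt\sigma$. Hence $p^*\le0.55+K\sqrt\sigma<0.9$. By Theorem~\ref{thm:main}, the second player is inactive, $\theta_2(t)\to-\infty$, and $m_2(t)$ has order $1/(t\log t)$. By Lemma~\ref{lem:ne} and uniqueness, the field $g$ has no zero in $\mathbb R^2$.

This game meets the hypotheses of both cases of~\cite[Theorem~1]{shi}. That theorem therefore needs a participation condition such as the one in Theorem~\ref{thm:main}. In particular, the lower bound on $\theta_i$ in~\cite[Lemma~1]{shi} does not hold in general.

\subsection{A Large Market Above the Threshold: Proof of Theorem~\ref{thm:sharp}}
Let $\sigma=7/\sqrt{\log N}$ and let $N\to\infty$. Split the players into two groups, of sizes $n_2=\lfloor N^{1/4}\rfloor$ and $n_1=N-n_2$. A subscript $(k)$ denotes the common value in group $k$, and $M_k=n_km_{(k)}$ is the group's expected output.

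Let $m^\circ$ be the point with $M_1=M_2=1/4$. There, $h_{(k)}^p=3/4+O(\sqrt\sigma)$ by Proposition~\ref{prop:gauss}. Give group $k$ the linear cost whose slope is exactly this number. Then (A3) holds with $\underline c=1/2$, $\bar c=7/8$ and $L=0$. Lemmas~\ref{lem:bound} and~\ref{lem:ne} apply, since they require only that $\sigma$ be small. As $h(m^\circ)=0$, the point $m^\circ$ is an equilibrium and a stationary trajectory, and $\ell<1/2<u$.

For the polynomial $f(y)=1-y^2$, we have
\[
h_i^f=1-3E\ta_i^2-4r_iEY_i-EY_i^2 .
\]
Estimate~\eqref{eq:kink} applies to $\rho=p-f$. Using~\eqref{eq:rules}, we obtain on $\Omega_+$
\begin{align*}
-\partial_jh_i&=4r_i+2r_j+2(M-m_i-m_j)+O(\sigma^5)\qquad(j\ne i),\\
-\partial_ih_i&=r_i'\big(4(M-m_i)+O(r_i+\sigma^5)\big).
\end{align*}
Profiles that are constant within each group form an invariant set of~\eqref{eq:pg}. On this set, let $B_{kl}=-\partial h_{(k)}/\partial M_l$. The first formula shows that $B_{12},B_{21}\ge2\ell-o(1)>0$ at all such profiles in $\Omega_+$.

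At $m^\circ$, the relations~\eqref{eq:tail} give
\[
z_{(1)}^2\sim2\log N,\qquad z_{(2)}^2\sim z_{(1)}^2/4,\qquad r_{(2)}\sim2r_{(1)},\qquad r_{(1)}z_{(1)}^2\to7\sqrt2 .
\]
Both $\sigma^5$ and $1/n_2$ are $o(\log^{-2}N)$. Up to errors of that size, the matrix at $m^\circ$ is
\[
B=\begin{bmatrix}1+6r_{(1)}+d_1&1+4r_{(1)}+2r_{(2)}\\ 1+2r_{(1)}+4r_{(2)}&1+6r_{(2)}+d_2\end{bmatrix},\qquad
d_k\sim\frac{2r_{(k)}'}{n_k}=8r_{(k)}\nu(z_{(k)})\sim\frac{8r_{(k)}}{z_{(k)}^2}.
\]
In particular $d_2\sim8d_1$. Expanding the determinant,
\[
\det B=d_1+d_2-8\big(r_{(1)}-r_{(2)}\big)^2+o(\log^{-2}N)=\frac{8r_{(1)}}{z_{(1)}^2}\big(9-7\sqrt2+o(1)\big)<0 .
\]

We finish with a standard monotonicity argument for planar competitive systems (see~\cite{hirsch}). Displace $(M_1,M_2)$ from $m^\circ$ by a small positive multiple of $-B^{-1}(1,-1)^T$. Since $B$ has positive entries and negative determinant, the new point satisfies
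\[
M_1>\tfrac14>M_2,\qquad h_{(1)}>0>h_{(2)} .
\]
Its trajectory stays in $\Omega_+$ and obeys $\dot M_k=n_kP_{(k)}^2h_{(k)}$. Along it, the pair $(h_{(1)},-h_{(2)})$ solves a time-dependent linear system whose off-diagonal coefficients, $B_{12}n_2P_{(2)}^2$ and $B_{21}n_1P_{(1)}^2$, are positive. Both components therefore stay positive.

Hence $M_1$ increases, $M_2$ decreases, and both converge. The velocity vanishes at the limit. So there $h_{(1)}=0$ and $h_{(2)}\le0$, with equality unless $M_2=0$. By Lemma~\ref{lem:ne}, the limit is a Nash equilibrium with $M_1>1/4$. The opposite displacement gives an equilibrium with $M_1<1/4$. Together with $m^\circ$, these are three distinct equilibria. \hfill$\square$

\section{Conclusion}\label{sec:conclusion}
We showed that Gaussian policy gradient converges globally to a unique equilibrium in Cournot games with a general concave price and any number of players, as long as exploration is below the level $1/\sqrt{\log N}$. This level is optimal up to a constant factor, and convergence is exponential exactly when every firm stays in the market. Our example above the threshold has several equilibria but does not exhibit cycles, so the noise level at which trajectories can fail to converge remains open. Sampled gradients and learned variances are two further directions.

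\end{document}
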